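# Tight Efficiency Bounds for Stable Anonymous Tariffs of Non-Profit Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Barreto, Mojica-Nava and Quijano proposed incentives that make a non-profit utility efficient although it broadcasts only the total demand. If users reply to the broadcast simultaneously, their demands can oscillate forever. We determine how much surplus can be guaranteed without such oscillations, over all anonymous tariffs that are strictly convex in a user's own demand.

With $N$ users and quadratic cost, the best guarantee of a tariff that uses only the total demand is asymptotically $9\cdot2^{-4/3}N^{-2/3}$. We find the exponent and the constant for every power cost. We also find them when users move only part of the way to their best replies and cycles of period two are excluded.

If prices may depend on all demands and users adjust fully, the best guarantee tends to $1/4$ for quadratic cost. For every strictly convex cost with unbounded marginal cost, the limit is given by an integral inequality known from online allocation.

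## 1. Introduction

A customer-owned utility wants its members to consume efficiently without asking for their preferences. Barreto, Mojica-Nava and Quijano [1] show that average cost pricing can waste almost all of the surplus. They remove this loss with a scheme in which each user reports a demand, the utility announces the total, and the users optimize again.

Their simulations reach the equilibrium through continuous evolutionary dynamics. Automated devices may instead react to each announcement at the same time and by a finite step. All of them then reduce their demand after a high total and raise it after a low one, and the exchange need not settle.

We ask whether another tariff can keep the efficiency and the communication pattern of [1] while making this exchange converge. Within anonymous convex tariffs and for power costs, the answer is no. We compute the best that can be achieved, and how much more is gained by giving up the privacy of demands.

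### 1.1. Literature Review

The instability of simultaneous best replies in Cournot markets goes back to Theocharis [2]. Roozbehani, Dahleh and Mitter [3] study related oscillations under real-time electricity prices. Healy and Mathevet [4] prove that contractive mechanisms with one-dimensional messages cannot implement Walrasian or Lindahl allocations. Their messages are more general than ours, but their theorem concerns exact implementation and does not bound the loss.

Moulin [5] characterizes the efficient demand games, in which each user pays marginal cost at the margin. The serial rule of Moulin and Shenker [6] is dominance solvable but inefficient. For quadratic cost, Moulin [7] shows that it guarantees a fraction $1/\sum_{k\le N}(2k-1)^{-1}\sim2/\ln N$ of the optimal surplus, against $4/(N+3)$ for average cost pricing. Egozcue [8] recently compared the serial guarantee across curvatures of the cost. These guarantees concern particular rules. We know of no earlier quantitative bound over all stable anonymous tariffs.

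Blum et al. [9] and Huang and Kim [10] study buyers who arrive one at a time and receive irrevocable allocations. Inequality (6) below and its solution for power costs come from [10]. What is new here is that stability forces this inequality, although our users have no order of arrival and may revise any decision.

### 1.2. Contributions

All results concern anonymous tariffs under Assumptions A and B.

- For a cost $c_0g+c_1g^d$, a tariff that uses only the total demand and has no best-reply cycle of period two guarantees at most $(\kappa+o(1))N^{-d/(d+1)}$, with $\kappa$ explicit. A globally stable tariff attains this bound (Theorems 1 and 2).
- If users move a fraction $\theta$ of the way to their best replies, the tight exponent for tariffs without such cycles is $d\theta/(2+(d-1)\theta)$. A constant guarantee therefore requires $\theta=O(1/\log N)$.
- If prices may depend on all demands and $\theta=1$, the best guarantee converges to a constant $\omega(C)$, which equals $d^{-d/(d-1)}$ for power costs (Theorem 3 and Corollary 1).

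Table 1 compares the guarantees.

**Table 1.** Quadratic cost, simultaneous best replies, $N\ge4$.

| Tariff | Information used | Guarantee | Globally stable |
|---|---|---|---|
| Average cost [7] | total demand | $4/(N+3)$ | no |
| Incentives of [1] | total demand | $1$ | no |
| Serial [6, 7] | all demands | $\sim2/\ln N$ | yes |
| Theorem 2 (asymptotically optimal) | total demand | $\sim9\cdot 2^{-4/3}N^{-2/3}$ | yes |
| Corollary 1 (asymptotically optimal) | all demands | $1/4$ | yes |

### 1.3. Organization of the Paper

Section 2 presents the model and an inequality that stable tariffs must satisfy. Section 3 treats tariffs that use the total demand, and Section 4 those that use all demands. Section 5 concludes. All proofs are in the Appendix.

## 2. Background

### 2.1. Notation

Vectors are bold, $\|\cdot\|$ is the $L^1$-norm, and $\boldsymbol q_{-i}$ omits the $i$th entry of $\boldsymbol q$. A dot denotes a derivative. We write $x^{[k]}$ for $k$ copies of $x$, and $x^\pm=\max(\pm x,0)$.

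### 2.2. Model of the Electricity System

There are $N\ge3$ users. User $i$ demands $q_i\ge0$ and obtains $v_i(q_i)-t_i(\boldsymbol q)$, where $t_i$ is its payment. Supplying the total $g=\|\boldsymbol q\|$ costs $C(g)$.

**Assumption A.** Each $v_i$ is twice differentiable, concave and non-decreasing on $[0,\infty)$, with $v_i(0)=0$. The cost $C$ is differentiable, increasing and strictly convex, with $C(0)=0$ and $\dot C$ unbounded.

A *tariff* is a family of payments $t_i$. It may depend on $C$ and $N$, but not on the valuations.

**Assumption B.** The marginal price $\pi_i=\partial t_i/\partial q_i$ is continuous and non-negative on $\mathbb R_{\ge0}^N$. It is strictly increasing and unbounded in $q_i$. It is also *anonymous*: $\pi_i(\boldsymbol q)=P(q_i;\boldsymbol q_{-i})$ for one function $P$ that is symmetric in its last $N-1$ arguments.

Both assumptions hold throughout. A tariff is *aggregate* if $\pi_i(\boldsymbol q)=P(q_i,\|\boldsymbol q_{-i}\|)$. A user can then compute its reply from its last demand and the broadcast total, as in [1].

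### 2.3. Efficiency

The surplus is $S(\boldsymbol q)=\sum_iv_i(q_i)-C(\|\boldsymbol q\|)$, and $\boldsymbol\mu$ denotes a maximizer. A tariff *guarantees* $\rho\in[0,1]$ if $S(\boldsymbol\xi)\ge\rho S(\boldsymbol\mu)$ for all valuations and every Nash equilibrium $\boldsymbol\xi$.

The customers keep exactly $S$ when the budget balances, and at most $S$ when payments cover the cost. Our impossibility results impose no budget condition.

Let $C^*(p)=\max_{g\ge0}\{pg-C(g)\}$. The next lemma is the usual reduction to linear valuations [7, 11].

**Lemma 1.** *A tariff guarantees $\rho$ if and only if, for every $\boldsymbol q$,*

$$\sum_iq_i\pi_i(\boldsymbol q)-C(\|\boldsymbol q\|)\ \ge\ \rho\,C^*\Big(\max_i\pi_i(\boldsymbol q)\Big).\tag{1}$$

### 2.4. Stability

Each user has a unique best reply $\beta_i(\boldsymbol q_{-i})$. At *speed* $\theta\in(0,1]$, demands evolve by

$$\boldsymbol q^{n+1}=(1-\theta)\boldsymbol q^n+\theta\,\boldsymbol\beta(\boldsymbol q^n).\tag{2}$$

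**Definition 1.** A tariff is *weakly stable at speed $\theta$* if there are no valuations for which (2) alternates between two distinct profiles. It is *globally stable* if, for all valuations, the Nash equilibrium is unique and (2) with $\theta=1$ converges to it from every initial profile.

Weak stability is necessary for (2) always to converge, and it is all that our impossibility proofs use. It has the following consequence.

**Lemma 2 (Exchange inequality).** *Let a tariff be weakly stable at speed $\theta$. For $0\le a<b$ put $x=a+\frac{b-a}{2-\theta}$ and $y=b-\frac{b-a}{2-\theta}$. Then, for $1\le k\le N-1$ and $\boldsymbol z\in\mathbb R_{\ge0}^{N-1-k}$,*

$$P(a;x^{[k]},\boldsymbol z)\le P(b;y^{[k]},\boldsymbol z).\tag{3}$$

For $\theta=1$ we have $x=b$ and $y=a$. Thus the price of a user who grows from $a$ to $b$ cannot fall, however many others shrink from $b$ to $a$.

**Example 1.** Every instance of the incentives of [1] has $\pi_i=\dot C(g)$. With $k=N-1$, inequality (3) reduces to $\theta\le2/N$. At any higher speed the mechanism oscillates for some valuations, whatever the cost. Likewise, average cost pricing with quadratic cost violates (3) for $\theta=1$ and $N\ge4$.

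For our constructions we use a known criterion for games with strategic substitutes [12].

**Lemma 3.** *If each $\pi_i$ is non-decreasing in the other demands, then weak stability at speed $1$ implies global stability.*

## 3. Tariffs That Use the Total Demand

A *power cost* is $C(g)=c_0g+c_1g^d$ with $c_0\ge0$, $c_1>0$ and $d>1$. We choose the monetary unit so that $c_1=1/d$. Define

$$d'=\frac d{d-1},\qquad\tau=\frac2\theta-1,\qquad\alpha=\frac{(d-1)\theta}2,\qquad\gamma=\frac{d\theta}{2+(d-1)\theta},$$

$$\sigma=\frac\gamma{d'-\gamma},\qquad\kappa=(1+\sigma)^{d'}\sigma^{-\gamma}.$$

Then $0<\gamma<1$, $\alpha(1+\tau)=d-1$, and $\alpha d'=\gamma(1+\alpha)=d\theta/2$. For $d=2$ and $\theta=1$ we obtain $\gamma=2/3$ and $\kappa=9\cdot2^{-4/3}\approx3.57$.

### 3.1. Efficiency Loss

**Theorem 1.** *Let $C$ be a power cost. If an aggregate tariff is weakly stable at speed $\theta$ and guarantees $\rho$, then for every $m\ge2$,*

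$$\rho\le\Big(1+\frac{2m}{N-1}\Big)^d\Big(1+\frac{m^{1+\alpha}}{N-1}\Big)^{d'}m^{-d\theta/2}.\tag{4}$$

*In particular, $\rho\le3^d2^{d'}(N-1)^{-\gamma}$ for all $N$ and $\theta$. For fixed $\theta$, we have $\rho\le(\kappa+o(1))N^{-\gamma}$ as $N\to\infty$.*

The proof shows that stability makes a user with $m$ times the average demand pay at least about $m^\alpha$ times the price of the others, net of $c_0$. Most of the energy then goes to users who value it much less.

### 3.2. An Asymptotically Optimal Tariff

For $\lambda>0$, define the *geometric tariff* by

$$\pi_i(\boldsymbol q)=c_0+\lambda\,\big(Nq_i\,g^\tau\big)^\alpha,\qquad t_i(\boldsymbol q)=\int_0^{q_i}\pi_i(x,\boldsymbol q_{-i})\,dx.\tag{5}$$

For $\lambda=\theta=1$ its price is $\dot C(\sqrt{Nq_i\cdot g})$. This is the marginal cost at the geometric mean of the actual total and the total that would result if everyone imitated user $i$.

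**Theorem 2.** *Let $C$ be a power cost. The geometric tariff is weakly stable at speed $\theta$, and it is globally stable if $\theta=1$. With $\lambda=1/(1+\sigma)$ and $\theta$ fixed, it guarantees $(\kappa-o(1))N^{-\gamma}$.*

The same order is attainable if we count only what the customers keep after paying. A tariff is *individually rational* if every equilibrium payoff is non-negative.

**Proposition 1.** *For a power cost and all $N$ and $\theta$, the geometric tariff with $\lambda=1$ guarantees $N^{-\gamma}$, covers the cost at every profile, and is individually rational. At every equilibrium,*

$$\sum_i\big(v_i(\xi_i)-t_i(\boldsymbol\xi)\big)\ge\gamma N^{-\gamma}S(\boldsymbol\mu).$$

## 4. Tariffs That Use All Demands

We now allow any cost satisfying Assumption A and take $\theta=1$. Let $\omega(C)$ be the supremum of those $\rho\in[0,1]$ for which some non-decreasing $\phi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ satisfies

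$$\int_0^g\phi(u)\,du-C(g)\ \ge\ \rho\,C^*(\phi(g))\qquad\text{for all }g\ge0.\tag{6}$$

Huang and Kim [10, Theorems 1 and 2] show that this inequality, relaxed by an additive constant, characterizes the competitive ratios $1/\rho$ of online allocation. Our definition allows no additive constant, and our proofs do not rely on their theorems.

The *serial tariff with price $\phi$* is the rule of [6] applied to the cost $\int_0^g\phi$:

$$\pi_i(\boldsymbol q)=\phi\Big(\sum_{j=1}^N\min(q_i,q_j)\Big),\qquad t_i(\boldsymbol q)=\int_0^{q_i}\pi_i(x,\boldsymbol q_{-i})\,dx.\tag{7}$$

**Theorem 3.** *Let $E_N$ be the supremum of the guarantees of tariffs for $N$ users that are weakly stable at speed $1$. Then*

$$\lim_{N\to\infty}E_N=\omega(C).$$

*For every $\rho\in[0,\omega(C))$ and every $N$, a globally stable serial tariff guarantees $\rho$.*

When demands are spread over many scales, the exchange inequality limits the price of small users as if the larger users had not yet arrived. The order of sizes thus plays the role of the order of arrival.

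**Corollary 1.** *For a power cost, $\omega(C)=d^{-d/(d-1)}$. The serial tariff with $\phi(g)=c_0+dg^{d-1}$ guarantees this value. If $d$ is an integer and $d<N$, rebates make this tariff exactly budget balanced, while it remains individually rational and globally stable with the same guarantee.*

**Example 2.** Take $C(g)=g^2+g$, as in the simulations of [1], with $N=10^4$ and $\theta=1$. Setting $m=292$ in (4) shows that no weakly stable aggregate tariff guarantees $1\%$ of the surplus. The price $1+4\sum_j\min(q_i,q_j)$ is globally stable and guarantees $25\%$.

## 5. Conclusions and Future Directions

Under simultaneous best replies, the full efficiency obtained in [1] cannot be combined with stability by any anonymous convex tariff. For quadratic cost and a large population, stability alone lowers the best guarantee to $1/4$. Disclosing only the total demand lowers it to order $N^{-2/3}$.

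These are worst-case bounds for discrete, simultaneous updates. They do not contradict the stability of the continuous dynamics in [1], and they do not cover mechanisms whose messages are not demands.

Three questions remain open:

- For $\theta<1$ we prove only weak stability of the geometric tariff. Does (2) always converge under it?
- Do the bounds hold without anonymity?
- What can be guaranteed with a fixed number of broadcast statistics?

## 6. Appendix

### 6.1. Efficiency and Stability Criteria

**Proof of Lemma 1.** Any profile $\boldsymbol q$ is an equilibrium for the valuations $v_i(x)=\pi_i(\boldsymbol q)x$. Their optimal surplus is $C^*(\max_i\pi_i(\boldsymbol q))$, so (1) is necessary.

Conversely, let $\boldsymbol\xi$ be an equilibrium and write $\pi_i=\pi_i(\boldsymbol\xi)$. Concavity and the first order conditions give $v_i(x)\le e_i+\pi_ix$ for all $x\ge0$, where $e_i=v_i(\xi_i)-\pi_i\xi_i\ge0$. Hence

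$$S(\boldsymbol\mu)\le\sum_ie_i+C^*\big(\max_i\pi_i\big).\tag{8}$$

Since $S(\boldsymbol\xi)=\sum_ie_i+\sum_i\xi_i\pi_i-C(\|\boldsymbol\xi\|)$ and $\rho\le1$, inequality (1) is sufficient. ∎

The next proof builds a cycle from any violation of (3). A fixed point argument keeps the remaining users almost still while their valuations stay smooth.

**Proof of Lemma 2.** Suppose that (3) fails. Index $\boldsymbol z$ by the users $j>k+1$. For $\boldsymbol h\in[-1,1]^{N-1-k}$ define profiles $\boldsymbol A,\boldsymbol B$ by

$$(A_j,B_j)=\begin{cases}(a,b),&j\le k+1,\\(z_j+h_j^-,\ z_j+h_j^+),&j>k+1.\end{cases}$$

Put

$$\boldsymbol X=\boldsymbol A+\frac{\boldsymbol B-\boldsymbol A}{2-\theta},\qquad\boldsymbol Y=\boldsymbol B-\frac{\boldsymbol B-\boldsymbol A}{2-\theta},$$

$$D_j(\boldsymbol h)=\pi_j(A_j,\boldsymbol X_{-j})-\pi_j(B_j,\boldsymbol Y_{-j}).$$

The functions $D_j$ are continuous, and $D_j(\boldsymbol 0)>0$ for $j\le k+1$.

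For small $\eta>0$, the map $\boldsymbol h\mapsto\eta\,(D_j(\boldsymbol h))_{j>k+1}$ sends the cube into itself. By Brouwer's theorem it has a fixed point, whose size is $O(\eta)$. (This step is empty if $k=N-1$.) For $\eta$ small enough, at this point $B_j-A_j$ and $D_j$ have the same sign for every user $j$, or both vanish.

Therefore each user has a smooth, non-negative, non-increasing marginal valuation with

$$\dot v_j(A_j)=\pi_j(A_j,\boldsymbol X_{-j}),\qquad\dot v_j(B_j)=\pi_j(B_j,\boldsymbol Y_{-j}).$$

For these valuations $\boldsymbol\beta(\boldsymbol X)=\boldsymbol A$ and $\boldsymbol\beta(\boldsymbol Y)=\boldsymbol B$. Moreover, $(1-\theta)\boldsymbol X+\theta\boldsymbol A=\boldsymbol Y$ and $(1-\theta)\boldsymbol Y+\theta\boldsymbol B=\boldsymbol X$. Since $x\ne y$, this contradicts weak stability. ∎

**Proof of Lemma 3.** The map $\boldsymbol\beta$ reverses the coordinatewise order, so it is bounded by $\boldsymbol\beta(\boldsymbol0)$. It is continuous because best replies are unique.

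Let $\boldsymbol\ell^0=\boldsymbol0$ and $\boldsymbol\ell^{n+1}=\boldsymbol\beta(\boldsymbol\ell^n)$. The even terms increase and the odd terms decrease. Their limits are exchanged by $\boldsymbol\beta$, so they coincide by weak stability.

Every trajectory satisfies $\boldsymbol\ell^0\le\boldsymbol q^1\le\boldsymbol\ell^1$. By induction $\boldsymbol q^{n+1}$ lies between $\boldsymbol\ell^n$ and $\boldsymbol\ell^{n+1}$. All trajectories therefore converge to the same fixed point, which is the only equilibrium. ∎

### 6.2. Efficiency Loss of Aggregate Tariffs

In this subsection and the next, prices are measured net of $c_0$. This does not affect (3), and (1) becomes

$$\sum_iq_i\pi_i-\frac{g^d}d\ \ge\ \frac\rho{d'}\Big(\max_i\pi_i^+\Big)^{d'}.\tag{9}$$

We first chain many small exchanges, starting from equal demands.

**Lemma 4.** *Let an aggregate tariff be weakly stable at speed $\theta$. Given $r_0>0$ and $m>1$, put $u=r_0m^{-\theta/2}$ and $a=mu/(N-1)$. Then some $r\in[u,u+a]$ satisfies*

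$$P(a,r)\ge P\Big(\frac{r_0}{N-1},r_0\Big).$$

*Proof.* Let $a_0=r_0/(N-1)$ and $M=m^{1-\theta/2}$, so that $a=Ma_0$ and $u=r_0M^{-1/\tau}$. For an integer $J\ge1$ put $a_j=a_0M^{j/J}$ and $\eta=1-M^{-1/J}$. Define

$$k_j=\lfloor r_j/a_{j+1}\rfloor,\qquad r_{j+1}=r_j-k_j(a_{j+1}-a_j)/\tau.$$

Since $a_{j+1}-a_j=\eta a_{j+1}$ and $\tau\ge1$,

$$(1-\eta/\tau)\,r_j\le r_{j+1}\le(1-\eta/\tau)\,r_j+(a_{j+1}-a_j).\tag{10}$$

The $r_j$ are positive and non-increasing. Thus $r_j/a_{j+1}<N-1$ and $k_j\le N-2$.

Apply Lemma 2 to $a_j<a_{j+1}$ with $k=k_j$. There $x\le a_{j+1}$ and $x-y=(a_{j+1}-a_j)/\tau$. At least one user remains for $\boldsymbol z$, so we can choose $\|\boldsymbol z\|=r_j-k_jx\ge0$. This gives

$$P(a_j,r_j)\le P(a_{j+1},r_{j+1}).$$

If $k_j=0$, the same inequality follows from Assumption B.

Hence $P(a,r_J)\ge P(a_0,r_0)$, and (10) yields

$$r_0(1-\eta/\tau)^J\le r_J\le r_0(1-\eta/\tau)^J+a.$$

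As $J\to\infty$, we have $J\eta\to\ln M$, so $r_0(1-\eta/\tau)^J\to u$. By continuity, any limit point of $r_J$ has the required properties. ∎

**Proof of Theorem 1.** Assume $\rho>0$ and let

$$\Lambda=\sup_{r>0}\ \frac{P(r/(N-1),r)}{r^{d-1}}.$$

When all users demand $r/(N-1)$, the total is $g=Nr/(N-1)$. Inequality (9) places their common price between $g^{d-1}/d$ and $(d'g/\rho)^{d-1}$. Hence $1/d\le\Lambda<\infty$.

Fix $r_0>0$ and put $\lambda_0=P(r_0/(N-1),r_0)/r_0^{d-1}>0$. Take $u,a,r$ from Lemma 4. Consider the profile in which one user demands $a$ and each other user demands $a'=r/(N-1)$. Its total $G=a+r$ satisfies

$$G^d\le wu^d,\qquad w=\Big(1+\frac{2m}{N-1}\Big)^d.$$

The price of the first user is

$$\Pi=P(a,r)\ge\lambda_0r_0^{d-1}=\lambda_0m^\alpha u^{d-1}.$$

Since $m\ge2$ and $N\ge3$, we have $a'\le(u+a)/(N-1)\le a$. Each other user faces the total $r'=G-a'\ge r$, so its price is

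$$P(a',r')\le P\big(r'/(N-1),r'\big)\le\Lambda G^{d-1}.$$

Inequality (9) now gives

$$\rho\le d'\big[a\Pi^{1-d'}+(\Lambda-1/d)\,G^d\,\Pi^{-d'}\big].$$

The right side decreases with $\Pi$. Insert the bounds on $\Pi$ and $G$, and write $s=m^{1+\alpha}/(N-1)$. The powers of $u$ cancel, leaving

$$\rho\le d'\lambda_0^{-d'}m^{-\alpha d'}\big[\lambda_0s+(\Lambda-1/d)\,w\big].$$

Choose $r_0$ so that $\lambda_0\to\Lambda$. Using $w\ge1$ and Young's inequality $x-1/d\le x^{d'}/d'$, we obtain

$$\rho\le w\,d'\Lambda^{-d'}m^{-\alpha d'}\big[\Lambda(1+s)-1/d\big]\le w\,(1+s)^{d'}m^{-\alpha d'}.$$

This is (4).

For the uniform bound take $m^{1+\alpha}=N-1$. If this $m$ is below $2$, the claimed bound exceeds $1$ and holds trivially. For the asymptotic bound take $m^{1+\alpha}=\sigma(N-1)$. Then $m\to\infty$ and $w\to1$, and (4) reads $\rho\le w\kappa(N-1)^{-\gamma}$. ∎

### 6.3. Properties of the Geometric Tariff

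**Proof of Theorem 2.**

*Step (i): stability.* Suppose that (2) alternates between $\boldsymbol X\ne\boldsymbol Y$. Put $\boldsymbol A=\boldsymbol\beta(\boldsymbol X)$, $\boldsymbol B=\boldsymbol\beta(\boldsymbol Y)$ and $c=1-\theta$. Then

$$\boldsymbol X=\frac{\boldsymbol B+c\boldsymbol A}{1+c},\qquad\boldsymbol Y=\frac{\boldsymbol A+c\boldsymbol B}{1+c}.$$

Users with $\dot v_j(0)\le c_0$ always reply zero, and all others always reply with a positive demand. Let $R>1$ be the largest of the ratios $B_j/A_j$ and $A_j/B_j$ among the latter. Exchanging $\boldsymbol X$ and $\boldsymbol Y$ if necessary, assume that $B_i=RA_i>0$. Every $j$ satisfies

$$X_j\le\frac{R+c}{1+cR}\,Y_j\le R^{1/\tau}Y_j.$$

For the second inequality, both factors equal $1$ at $R=1$, and

$$\frac{d}{d\ln R}\ln\frac{R+c}{1+cR}=\frac{R(1-c^2)}{(R+c)(1+cR)}\le\frac{1-c}{1+c}=\frac1\tau.$$

Since $A_i<B_i$, it follows that

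$$A_i\big(A_i+\|\boldsymbol X_{-i}\|\big)^\tau<B_i\big(B_i+\|\boldsymbol Y_{-i}\|\big)^\tau.$$

The first order conditions then give $\dot v_i(A_i)<\dot v_i(B_i)$, contradicting concavity. The tariff is therefore weakly stable. For $\theta=1$, Lemma 3 gives global stability.

*Step (ii): efficiency.* Both sides of (9) are homogeneous of degree $d$, so let $g=1$. Put $m=N\max_iq_i$, $s=m^{1+\alpha}/N$ and $V=\sum_iq_i\pi_i$. Then

$$V=\frac\lambda N\sum_i(Nq_i)^{1+\alpha},\qquad\Big(\max_i\pi_i\Big)^{d'}=\lambda^{d'}(sN)^\gamma.\tag{11}$$

Apply $x^{1+\alpha}\ge1+(1+\alpha)(x-1)$ to all terms except one largest term. This gives

$$V\ge\lambda\big(1+s-(1+\alpha)m/N\big).$$

Also $m/N=s^{1/(1+\alpha)}N^{-\alpha/(1+\alpha)}\le(1+s)N^{-\alpha/(1+\alpha)}$. Hence

$$V\ge(1-\delta_N)\,\lambda(1+s),\qquad\delta_N=(1+\alpha)N^{-\alpha/(1+\alpha)}.$$

For $\lambda=1/(1+\sigma)$ we have $\lambda-1/d=(1-\gamma)/d'$ and $\lambda\sigma=\gamma/d'$. The weighted inequality of arithmetic and geometric means gives

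$$d'\big(\lambda(1+s)-1/d\big)=1-\gamma+\gamma s/\sigma\ge(s/\sigma)^\gamma.$$

The ratio of $\lambda(1+s)$ to $\lambda(1+s)-1/d$ is at most $\lambda/(\lambda-1/d)$. Thus, for large $N$ and uniformly in the profile,

$$d'(V-1/d)\ge\big(1-O(\delta_N)\big)(s/\sigma)^\gamma.$$

By (11), inequality (9) holds with $\rho=(1-O(\delta_N))\,\kappa N^{-\gamma}$. ∎

**Proof of Proposition 1.** For $\lambda=1$ and $g=1$, Jensen's inequality and (11) give $V\ge\max(1,s)\ge s^\gamma$. By homogeneity, every profile satisfies

$$V\ge g^d,\qquad V\ge N^{-\gamma}\Big(\max_i\pi_i\Big)^{d'}.$$

So $V-g^d/d\ge V/d'$, and (9) holds with $\rho=N^{-\gamma}$.

For $0<x\le q_i$, the price $\pi_i(x,\boldsymbol q_{-i})$ lies between $(x/q_i)^{d-1}\pi_i(\boldsymbol q)$ and $(x/q_i)^\alpha\pi_i(\boldsymbol q)$. Integrating,

$$\frac{q_i\pi_i}d\le t_i-c_0q_i\le\frac{q_i\pi_i}{1+\alpha}.$$

The left inequality gives $\sum_it_i\ge c_0g+V/d\ge C(g)$.

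By the right inequality, user $i$ obtains at least $e_i+\frac\alpha{1+\alpha}\xi_i\pi_i\ge0$ in equilibrium, with $e_i$ as in Lemma 1. Since $\alpha/(1+\alpha)=\gamma/d'$, these payoffs sum to at least

$$\sum_ie_i+\gamma N^{-\gamma}\Big(\max_i\pi_i\Big)^{d'}\Big/d'.$$

Inequality (8) completes the proof. ∎

### 6.4. Tariffs That Use All Demands

We first show that any locally bounded solution of (6) can be replaced by a regular one.

**Lemma 5.** *If a locally bounded Borel function $\psi\ge0$ satisfies (6) with $\rho>0$, then so does a continuous, strictly increasing function $\phi\ge\dot C$.*

*Proof.* For a function $f$ put $W_f(g)=\int_0^gf-C(g)$. Let $F:[0,\infty)\to[\dot C(0),\infty)$ be the inverse of $\rho C^*$. It is continuous and strictly increasing. Inequality (6) says that $W_\psi\ge0$ and $\psi\le F(W_\psi)$.

Let $M(g)=\max_{[0,g]}W_\psi$ and $\chi=F(M)$. Then $\chi$ is continuous and $\chi\ge\psi$. On any interval where $\chi\le\dot C$, the function $W_\psi$ does not increase, so $M$ and $\chi$ are constant. This has two consequences.

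First, $\chi\ge\dot C$ everywhere. If $\chi(g_0)<\dot C(g_0)$, then $\chi$ stays constant after $g_0$ and never meets $\dot C$. This forces $W_\psi\to-\infty$, which is impossible.

Second, $\chi$ equals $\dot C$ on no interval, because $\dot C$ is strictly increasing.

Hence $W_\chi$ is strictly increasing. Since $W_\chi\ge W_\psi$, we also have $W_\chi\ge M$. The function $\phi=F(W_\chi)$ is continuous, strictly increasing and at least $\chi$. Finally, $W_\phi\ge W_\chi=\rho C^*(\phi)$. ∎

**Proof of Theorem 3.**

*Step (i): serial tariffs.* Let $0<\rho<\omega(C)$ and take $\phi$ from Lemma 5. For $\rho=0$ take $\phi=\dot C$. The tariff (7) satisfies Assumption B.

Order the demands increasingly. Then $\pi_i\ge\phi(q_1+\dots+q_i)$, so $\sum_iq_i\pi_i\ge\int_0^g\phi$. The largest price is $\phi(g)$, and (6) implies (1).

For stability we follow the idea of [6]. Suppose that $\boldsymbol\beta$ exchanges $\boldsymbol X\ne\boldsymbol Y$. Among the users with $X_i\ne Y_i$, choose one that minimizes $s=\min(X_i,Y_i)$, and assume $s=Y_i$. Then $\min(s,X_j)=\min(s,Y_j)$ for all $j$, so $\pi_i(s,\boldsymbol X_{-i})=\pi_i(s,\boldsymbol Y_{-i})$.

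Since $s$ is the best reply to $\boldsymbol X$, the first order condition makes it the best reply to $\boldsymbol Y$ too. Thus $X_i=s$, a contradiction. Lemma 3 gives global stability. In particular, $E_N\ge\omega(C)$ for all $N$.

*Step (ii): a limiting price.* Let $\rho>0$. Suppose that for every $N$ in an infinite set $\mathcal N$ there is a tariff that guarantees $\rho$ and is weakly stable at speed $1$. Fix one for each such $N$. It suffices to prove that $\rho\le\omega(C)$.

By (1), the largest price $p$ at a profile with total $g$ satisfies $\rho C^*(p)\le gp$. Using $C^*(p)\ge px-C(x)$ at $x=(g+1)/\rho$, we get

$$p\le K(g):=\rho\,C\big((g+1)/\rho\big).$$

For an integer $L\ge2$, call a profile *$L$-spread* if it has two properties:

- Every positive demand belongs to $\{L^{-1},L^{-2},\dots\}$.
- For each $j\ge1$, at most $L^{j-1}$ users demand $L^{-j}$ or more.

Both properties survive permuting the demands and lowering them within the grid. The users who share any one demand consume at most $1/L$ together.

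Every $u\ge0$ is within $1/L$ of the total of an $L$-spread profile, provided $N$ is large. Indeed, consider the infinite non-increasing sequence in the grid with exactly $L^{j-1}$ terms of size at least $L^{-j}$ for each $j$. Each size after the first contributes $(L-1)/L^2$, so its sum diverges. A suitable initial segment, padded with zeros, is the required profile.

For $n\ge2$ define

$$\psi_n(u)=\sup\Big\{\max_i\pi_i(\boldsymbol q)\ :\ N\in\mathcal N,\ L\ge n,\ \boldsymbol q\in\mathbb R_{\ge0}^N\text{ is }L\text{-spread},\ \big|\|\boldsymbol q\|-u\big|<n^{-1/2}\Big\}.$$

The set is non-empty, and $0\le\psi_n(u)\le K(u+1)$. Each $\psi_n$ is lower semicontinuous, and the sequence is non-increasing in $n$. Its limit $\psi$ is therefore Borel and locally bounded.

*Step (iii): exchanges.* Let $\boldsymbol q$ be $L$-spread with total $G$, where $N\in\mathcal N$ and $L\ge n>(2+G)^2$. We claim that

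$$\sum_iq_i\pi_i(\boldsymbol q)\le\int_0^G\psi_n(u)\,du.\tag{12}$$

Let $s_1<\dots<s_J$ be the distinct positive demands. Class $j$ consists of the $k_j$ users who demand $s_j$ in $\boldsymbol q$. Put $u_l=\sum_{j\le l}k_js_j$, and fix a user $i$ in class $l$.

For $j=l+1,\dots,J$ in turn, raise the demand of $i$ from $s_{j-1}$ to $s_j$, and lower all of class $j$ from $s_j$ to $s_{j-1}$. By Lemma 2 with $\theta=1$, no step lowers the price of $i$. So the final profile $\boldsymbol q'$ satisfies $\pi_i(\boldsymbol q)\le\pi_i(\boldsymbol q')$.

Up to a permutation, step $j$ only lowers $k_j-1$ demands within the grid. Hence $\boldsymbol q'$ is $L$-spread. Its total is

$$\|\boldsymbol q'\|=u_l+(s_J-s_l)+\sum_{j>l}k_js_{j-1}.$$

Since $s_J\le1/L$ and $s_{j-1}\le s_j/L$, this lies between $u_l$ and $u_l+(1+G)/L$. Also $u_l-u_{l-1}\le1/L$. Thus every $u\in[u_{l-1},u_l]$ satisfies

$$\big|\|\boldsymbol q'\|-u\big|\le(2+G)/L<n^{-1/2}.$$

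Therefore $\pi_i(\boldsymbol q)\le\psi_n(u)$ throughout this interval, whose length is $k_ls_l$. Summing over the classes proves (12).

*Step (iv): conclusion.* Fix $g\ge0$. For each $n$, choose a profile from the definition of $\psi_n(g)$ whose largest price $p_n$ is at least $\psi_n(g)-1/n$. Its total $G_n$ tends to $g$, and $p_n\to\psi(g)$. For large $n$, inequalities (1) and (12) give

$$\int_0^{G_n}\psi_n(u)\,du-C(G_n)\ge\rho\,C^*(p_n).$$

By dominated convergence, $\psi$ satisfies (6). Lemma 5 then gives $\rho\le\omega(C)$. ∎

The last proof evaluates $\omega$ for power costs. Its rebates use the standard device for polynomial costs (see [5]).

**Proof of Corollary 1.** The function $\phi(g)=c_0+dg^{d-1}$ satisfies (6) with equality for $\rho=d^{-d'}$. The argument of Step (i) applies to it.

Conversely, suppose that (6) holds with $\rho>0$. Take $\phi$ from Lemma 5 and put $f=\phi-c_0\ge g^{d-1}$. Since $f$ is increasing, (6) gives $\rho f(g)^{d'}/d'\le gf(g)$. Hence $\Lambda=\sup_{g>0}f(g)/g^{d-1}$ is finite and positive. Using $\int_0^gf\le\Lambda g^d/d$ in (6), and then Young's inequality,

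$$\frac{\rho\Lambda^{d'}}{d'}\le\frac{\Lambda-1}d\le\frac{(\Lambda/d)^{d'}}{d'}.$$

So $\rho\le d^{-d'}$.

For the budget, put $U(x)=\sum_j\min(x,q_j)$. Its derivative, where defined, counts the users with $q_j>x$. The payments (7) for $\phi(g)=c_0+dg^{d-1}$ therefore sum to

$$\int_0^\infty\phi(U(x))\,\dot U(x)\,dx=c_0g+g^d=C(g)+(1-1/d)\,g^d.$$

If $d$ is an integer below $N$, expand the excess $(1-1/d)\big(\sum_jq_j\big)^d$ into monomials. Each is non-negative and omits the demand of at least one user. Divide it equally among the users it omits.

The resulting rebates balance the budget at every profile. No rebate depends on its recipient's demand, so prices, best replies and equilibria are unchanged. A user who demands zero pays at most zero, which gives individual rationality. ∎
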